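# How Many Kernels Are Needed to Detect a Localized Two-sample Difference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests based on the maximum mean discrepancy (MMD) often miss differences confined to a small region, and the usual remedy is to learn or fuse kernels. We determine how far this remedy can go. Consider tests that compute $H$ polynomials of fixed degree $r$ in the sample labels, with coefficients depending arbitrarily on the pooled sample. The MMD has $r=2$. The decision may use polynomially many inequalities of polynomial degree in these statistics, which covers every rule that reads them to $O(\log n)$ bits. Suppose the two samples have comparable sizes, and their densities on $[0,1]^p$ are bounded above and below and have an $s$-Hölder difference. We prove that the best separation rate in supremum norm is, up to logarithmic factors,
$$
\max\big\{(n^rH)^{-s/(2rs+(r+1)p)},\ n^{-s/(2s+p)}\big\}.
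$$
The minimax rate therefore requires about $n^{p/(2s+p)}$ statistics. A permutation-calibrated maximum-of-difference test with a suitable bandwidth attains it with that many. We also show that $n^{o(1)}$ MMD evaluations, chosen adaptively and read to $O(\log n)$ bits, cannot improve the exponent of a single statistic.

## 1. Introduction

We observe independent samples of sizes $n_1$ and $n_2$ from distributions $P_1$ and $P_2$, with $n=n_1+n_2$, and wish to test
$$
H_0:P_1=P_2\qquad\text{against}\qquad H_1:P_1\ne P_2 .
$$
List the pooled observations in random order as $Z_1,\dots,Z_n$. Put $Y_i=1$ if $Z_i$ belongs to the first sample and $Y_i=0$ otherwise. For a kernel $h$, the MMD statistic of Gretton et al. (2012) is
$$
\widehat{\mathrm{MMD}}^2=\sum_{i\ne j}h(Z_i,Z_j)\Big\{\frac{Y_iY_j}{n_1(n_1-1)}+\frac{(1-Y_i)(1-Y_j)}{n_2(n_2-1)}-\frac{2Y_i(1-Y_j)}{n_1n_2}\Big\}.\tag{1}
$$

Pu et al. (2026) write (1) as a sum of within-sample minus between-sample averages, one for each observation. Their maximum-of-difference (MOD) test replaces the sum by a maximum of squared, standardized terms. In their experiments it often outperforms single and fused MMD tests when the difference is localized. This raises a basic question. Is the maximum needed, or would a better kernel, or a better combination of a few kernels, do as well?

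**Toy Example.** Divide $[0,1]$ into $m$ equal cells. Let both densities be uniform outside one unknown cell and differ by a constant amount inside it. A scan detects the difference once $n$ is a large multiple of $m\log m$. Our results show that, up to logarithmic factors, a test built from $H\ll m$ MMD statistics needs $n\gtrsim m^{3/2}/\sqrt H$. This holds even if its kernels are designed for this example and tuned on the pooled sample.

**Why Is Kernel Choice Not Enough?** The exponent has a simple heuristic. The affected cell shifts a sum of squared, standardized cell contrasts by about $\lambda=n/m$. If $H$ statistics share the $m$ cells, each has noise of order $\sqrt{m/H}$, so detection requires $H\lambda^2\gtrsim m$.

This calculation concerns only one family of tests. General kernels couple distant cells and can have weights of very different sizes. The resulting statistics need not be close to Gaussian, and a fusion rule may exploit their dependence. A comparison of means and variances does not exclude these possibilities.

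**Our Approach.** We draw two labelings of the pooled sample under the null and splice them together in blocks. The spliced labelings form a cube whose dimension is $\lambda$ times logarithmic factors. Each of the $m$ alternatives can be generated by a biased choice of vertex, and the $m$ biases are independent. On this cube, $H$ polynomials of degree $r$ have only about $H\lambda^r$ coefficients. A uniform law of large numbers then shows that a test with so few parameters cannot favor most of the $m$ biases at once.

This argument gives three results.

- **A general power bound.** Theorem 3.2 bounds the average power against alternatives with disjoint supports and a common pooled distribution. It is nonasymptotic and holds on any sample space. Kernels may depend arbitrarily on the pooled sample, and the complexity of the fusion rule enters only through its logarithm.

- **A sharp trade-off.** For Hölder alternatives and fusion rules of polynomial complexity, Theorem 3.3 gives the optimal rate for each fixed degree and each $H\le n$, up to logarithms. With $n^{o(1)}$ MMD statistics it is $n^{-2s/(4s+3p)+o(1)}$. Theorem 3.4 shows that a MOD test reaches the minimax rate $(\log n/n)^{s/(2s+p)}$ with a nearly minimal number of statistics.

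- **A limit on kernel learning.** Theorem 4.1 allows the kernels to be chosen using the labels. A procedure that reads MMD values to $O(\log n)$ bits needs polynomially many evaluations to reach the minimax rate. We do not determine the exact power of $n$ in this adaptive setting.

**Paper Outline.** Section 2 discusses earlier work, and Section 3 states the main results. Sections 4 and 5 treat adaptive kernel choice and $K$ samples. Section 6 concludes. All proofs are in the Appendix.

## 2. Related Works

**Optimality of MMD.** Suitably scaled Gaussian kernels are minimax optimal against smooth alternatives separated in $L_2$ (Li & Yuan, 2019). Hagrass & Sriperumbudur (2026) compare two modifications of the MMD that achieve optimality under $L_2$ or $\chi^2$ separation. Aggregation (Schrab et al., 2023), fusion with kernels learned from the pooled sample (Biggs et al., 2023), and supervised learning (Liu et al., 2020) automate the choice of kernel. Our lower bounds concern what these strategies can achieve against localized alternatives.

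**Localized Alternatives.** The minimax rate in supremum norm is classical (Ingster & Suslina, 2003), and Rohde (2011) gave an adaptive optimal two-sample scan. Theorem 3.4 adapts the standard analysis of scans to the MOD statistic of Pu et al. (2026), which is related to that of Lan et al. (2026).

The closest lower bound we know is due to Green et al. (2024, Theorem 3). They show that a binned chi-squared test is powerless against differences supported on a set of diameter $\ll n^{-2/(3p)}$, whatever the number of bins. Theorem 3.2 shows that this exponent, up to logarithms, limits every kernel and every edge-count test, and it quantifies the gain from combining them. In Gaussian sequence models, Cai & Low (2005) established limitations of quadratic estimators, and Ermakov (2018) studied the consistency of particular quadratic tests.

**Beyond Quadratic Statistics.** Lower bounds for tests that threshold polynomials are recent. Diakonikolas et al. (2025) treat a single polynomial in non-Gaussian component analysis. Hsieh et al. (2026) treat symmetric polynomials and subgraph counts in Gaussian models. Our bound allows polynomially many arbitrary polynomials, for a different class of alternatives. For $r=1$ it parallels lower bounds for linear sketches and distributed detection (Bar-Yossef et al., 2004; Braverman et al., 2016).

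Several ingredients of our proofs have precedents. Splitting one large signal into many small ones goes back to Alon et al. (1999). Cubes formed from two copies of the input appear in Babai et al. (1992) and in the supersample of Steinke & Zakynthinou (2020). Our upper bound uses random weights within buckets, as in Alon et al. (1999) and Charikar et al. (2002). The step we believe to be new is the representation of all the alternatives as independent random biases on one small cube.

## 3. Tests Built from Finitely Many Statistics

### 3.1. Notations and Tests

Let $\gamma=n_1/n$ and $\mathcal Y=\{y\in\{0,1\}^n:\sum_iy_i=n_1\}$. A test is a function $\varphi(Z,\omega,Y)\in\{0,1\}$, where $\omega$ is auxiliary randomness independent of the data and $\varphi=1$ means rejection.

**Definition 3.1.** A set $\Gamma\subset\{0,1\}^n$ is *$(r,H,\Lambda)$-simple* if there are

- real polynomials $S_1,\dots,S_H$ in $y$ of degree at most $r$, and
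- real polynomials $q_1,\dots,q_\Lambda$ on $\mathbb R^H$ of degree at most $\Lambda$,

such that membership of $y$ in $\Gamma$ is determined by the signs, in $\{-1,0,1\}$, of the numbers $q_l(S_1(y),\dots,S_H(y))$.

A test belongs to $\mathcal T(r,H,\Lambda,M)$ if, for every $(Z,\omega)$, its acceptance region in $\mathcal Y$ is a disjoint union of at most $M$ sets $\mathcal Y\cap\Gamma$ with $\Gamma$ simple.

All these polynomials may depend arbitrarily on $(Z,\omega)$. The parameter $M$ allows for adaptivity and is used in Section 4. The following examples have $M=1$.

First, (1) has degree two for every kernel chosen from the pooled sample. So do edge counts of graphs built on that sample. The tests of Friedman & Rafsky (1979), Chen & Friedman (2017) and Song & Chen (2024) thus have $r=2$ and bounded $H$ and $\Lambda$.

Second, randomly permuted labels are uniform on $\mathcal Y$ and independent of the data, so they can be included in $\omega$. A rule that compares each of $H$ statistics with $B$ permuted values has $\Lambda\le HB$. This covers MMD aggregation.

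Third, *any* function of $H$ statistics rounded to $b$ bits has $\Lambda\le H2^b$. This covers the soft maximum of fused MMD when its inputs are rounded. Some restriction on the rule is unavoidable, because the single statistic $\sum_i2^iy_i$ determines all the labels.

Finally, consider the MOD statistic. For $j\ne i$, let $a_{ij}=h(Z_i,Z_j)-(n-1)^{-1}\sum_{l\ne i}h(Z_i,Z_l)$. Put
$$
u_i=\sum_{j\ne i}a_{ij}Y_j,\qquad s_i^2=\frac1{n-2}\sum_{j\ne i}a_{ij}^2,\qquad \kappa_k=\frac1{n_k-1}+\frac1{n-n_k}.
$$
Since $\sum_{j\ne i}a_{ij}=0$, the standardized difference of Pu et al. (2026) at $Z_i$ equals
$$
T_i=\big\{\sqrt{\kappa_1}\,Y_i-\sqrt{\kappa_2}\,(1-Y_i)\big\}\,u_i/s_i .\tag{2}
$$
We set $T_i=0$ if $s_i=0$. Each $T_i$ has degree at most two in the labels. Hence a test based on $\max_{i\le H}T_i^2$ uses $H$ statistics of degree two. The original MOD test has $H=n$.

### 3.2. Power against Localized Alternatives

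Let $\nu$ be a probability distribution on any measurable space. Let $A_1,\dots,A_m$ be disjoint sets with $\nu(A_j)\le\eta$. Let $\psi_j$ vanish outside $A_j$ and satisfy $\int\psi_j\,d\nu=0$ and $|\psi_j|\le\delta$, where $0<\delta\le1$. The $j$-th alternative is
$$
dP_1=\{1+(1-\gamma)\psi_j\}\,d\nu,\qquad dP_2=\{1-\gamma\psi_j\}\,d\nu .\tag{3}
$$
Write $E_j$ for expectation under (3), and $E_0$ for expectation under $P_1=P_2=\nu$. We measure the signal by
$$
\lambda=\max\{n\eta\delta^2,\ \log n\}.
$$

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $n_1,n_2\ge1$ with $n\ge3$ and every $\varphi\in\mathcal T(r,H,\Lambda,M)$,*
$$
\frac1m\sum_{j=1}^mE_j\varphi\ \le\ E_0\varphi+C\left\{\frac{H\,\big[C\lambda\log n\,\log(nM)\big]^r\,\log(mnM\Lambda)}{m}\right\}^{1/4}+\frac1n .
$$

Suppose that $r$ is fixed and $m,M,\Lambda$ are at most polynomial in $n$. Then the average power cannot appreciably exceed the size unless $H\lambda^r$ is of order at least $m$, up to logarithms. The theorem places no condition on the smoothness, boundedness or positivity of the kernels.

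### 3.3. Optimal Separation Rates

Fix $s>0$, the dimension $p$, and error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\|f\|_{C^s}$ be the usual Hölder norm on $[0,1]^p$. It bounds the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$. We impose two conditions.

(C1) For a constant $\gamma_0>0$, we have $\gamma_0\le n_1/n\le1-\gamma_0$.

(C2) For a constant $L\ge2$, the distributions have densities $f_1,f_2$ on $[0,1]^p$ with $1/L\le f_1,f_2\le L$ and $\|f_1-f_2\|_{C^s}\le L$.

The *separation radius* $\rho_n(\mathcal T)$ of a class $\mathcal T$ is the infimum of those $\rho$ for which some test in $\mathcal T$ has level $\alpha$ under $H_0$ and has power at least $1-\beta$ whenever (C2) holds and $\|f_1-f_2\|_\infty\ge\rho$. Put
$$
\tau_r=\frac{s}{2rs+(r+1)p},\qquad \rho_n^*=\Big(\frac{\log n}{n}\Big)^{\frac s{2s+p}},\qquad H_n^*=\Big(\frac n{\log n}\Big)^{\frac p{2s+p}} .
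$$
Fix an integer $A\ge2$ and write $\mathcal T_{r,H}=\mathcal T(r,H,n^A,1)$. In the results below, constants and the meaning of "large $n$" depend only on $r,s,p,L,A,\alpha,\beta,\gamma_0$.

**Theorem 3.3.** *Assume (C1) and fix $r\ge1$. For large $n$ and all $1\le H\le n$, the separation radius over (C2) satisfies*
$$
c\max\Big\{\big(n^rH\log^{3r+1}n\big)^{-\tau_r},\ \rho_n^*\Big\}\ \le\ \rho_n(\mathcal T_{r,H})\ \le\ C\max\Big\{\Big(\frac{n^rH}{\log^{r+1}n}\Big)^{-\tau_r},\ \rho_n^*\Big\}.
$$
*In particular, if $\rho_n(\mathcal T_{r,H})\le C'\rho_n^*$, then $H\ge c'H_n^*/\log^{4r+1}n$, where $c'>0$ also depends on $C'$.*

For $r=2$, the upper bound is attained using at most $2H$ plug-in MMD statistics with positive semidefinite kernels. The MMD rate is therefore $(n^2H)^{-s/(4s+3p)}$ up to logarithms, until it meets $\rho_n^*$. For Lipschitz differences on the line, a bounded number of kernels gives $n^{-2/7}$, and about $n^{1/3}$ kernels are needed to reach $n^{-1/3}$.

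Raising the degree improves the rate for small $H$. It does not change the power of $n$ in the number of statistics needed for minimaxity. The next theorem shows that the MOD construction attains this number.

**Theorem 3.4.** *Assume (C1), and let $h(x,y)=\exp\{-\|x-y\|^2/(2b^2)\}$ with $b=(\log n/n)^{1/(2s+p)}$. There is a constant $C$ such that, for large $n$ and $CH_n^*\le H\le n$, the level-$\alpha$ permutation test based on $\max_{i\le H}T_i^2$ has power at least $1-\beta$ whenever (C2) holds and $\|f_1-f_2\|_\infty\ge C\rho_n^*$.*

Calibration is by the full permutation distribution, so no Gaussian approximation of the null law is used.

*Remark 3.5.* Pu et al. (2026) trace the weakness of the MMD to cancellation among its summands. In their Remark 3.1 they also consider $\sum_iT_i^2$, which has no cancellation. By (2), this is a single statistic of degree at most three, and of degree at most two when $n_1=n_2$. Theorem 3.3 shows that it is polynomially suboptimal for every kernel. Removing cancellation is thus not enough. The gain of MOD in this problem comes from keeping many statistics separate until the final decision.

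## 4. Adaptive Choice of Kernels

Supervised kernel learning uses the labels to decide which statistic to compute next. Each possible run then contributes one set to the union in Definition 3.1.

**Theorem 4.1.** *Assume (C1) and fix $r\ge1$. For large $n$ and all $H,M\ge1$, the separation radius over (C2) satisfies*
$$
\rho_n\big(\mathcal T(r,H,n^A,M)\big)\ge c\max\Big\{\big(n^rG\log^{3r+1}n\big)^{-\tau_r},\ \rho_n^*\Big\},\qquad G=H\Big(1+\frac{\log M}{\log n}\Big)^{r+1}.
$$

To apply this bound, define a *$Q$-query procedure* as follows. It sees $(Z,\omega)$ and has unlimited computing power. At each of $Q$ steps it chooses, using all earlier answers, a polynomial of degree at most $r$ and a partition of $\mathbb R$ into at most $n^A$ intervals. It is told which interval contains the value of the polynomial at $Y$. At the end it accepts or rejects.

For $r=2$, a query may be an MMD with any kernel, or a partial derivative of an MMD with respect to a kernel parameter. Data splitting is also allowed. The first half of a sample is specified by one cut position in the pooled list, which binary search finds with $O(\log n)$ linear queries.

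**Corollary 4.2.** *Assume (C1), fix $r\ge1$, and let $Q\le n$. For large $n$, the separation radius over (C2) of $Q$-query procedures is at least $c\,(n^rQ^{r+2}\log^{3r+1}n)^{-\tau_r}$. For $r=2$, the radius equals $n^{-2s/(4s+3p)+o(1)}$ if $Q=n^{o(1)}$, and a radius of order $\rho_n^*$ requires $Q\ge n^{p/(8s+4p)-o(1)}$.*

The exponent is sharp for $Q=n^{o(1)}$. For polynomial $Q$ there is a gap, since the lower bound involves $Q^{r+2}$ and the upper bound of Theorem 3.3 involves $Q$. The gap disappears, up to factors $n^{o(1)}$, when $\log M=n^{o(1)}$. This is the case for a search with $n^{o(1)}$ rounds that passes on only the best candidate kernel from each round.

## 5. Extension to K-sample Problem

Let there be a fixed number $K$ of samples, with sizes $n_k\ge\gamma_0n$. A statistic now has degree $r$ if it is a polynomial of that degree in the indicators of sample membership. Assume (C2) for every pair of densities, and measure separation by $\max_{k,l}\|f_k-f_l\|_\infty$.

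**Theorem 5.1.** *In this setting, the lower bounds of Theorems 3.3 and 4.1 remain valid. The upper bound of Theorem 3.3 remains valid for $K\le H\le n$. The constants may also depend on $K$.*

## 6. Conclusion

For Hölder alternatives in supremum norm, we have determined up to logarithms the best rate attainable from $H$ statistics of fixed degree under fusion rules of polynomial complexity. No choice of $n^{o(1)}$ kernels is minimax, whereas a maximum of about $n^{p/(2s+p)}$ local differences is. It remains open whether full adaptivity can reduce the power of $n$ in the number of statistics required. The exact logarithmic factors are also open.

# Appendix

Section A proves the two-sample results, and Section B proves Theorem 5.1. Throughout, $n\ge3$ and $\ell=\log n$.

## A. Technical Proofs

### A.1. Some useful Lemmas

**Lemma A.1** (Warren, 1968; see Goldberg & Jerrum, 1995). *A collection of $u\ge1$ real polynomials in $D$ variables, each of degree at most $\Lambda\ge1$, realizes at most $(22\Lambda u)^D$ sign vectors in $\{-1,0,1\}^u$.*

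**Lemma A.2** (small-set expansion; O'Donnell, 2014, Chapter 9). *Let $\pi$ be uniform on $\{-1,1\}^d$. For a subset $B$, write $\mathbf 1_B(\sigma)=\sum_{I\subset[d]}\hat B(I)\prod_{a\in I}\sigma_a$. For $0\le x\le1$,*
$$
\sum_Ix^{|I|}\hat B(I)^2\le\pi(B)^{2/(1+x)} .
$$

**Lemma A.3.** *Let $W_1,\dots,W_m$ be independent, and let $\mathcal G$ be a finite class of functions with values in $[0,R]$. Suppose that, for every $(w_1,\dots,w_m)$, there are at most $e^V$ distinct vectors $(g(w_j))_{j\le m}$ with $g\in\mathcal G$. With probability at least $1-e^{-2V}$,*
$$
\max_{g\in\mathcal G}\frac1m\sum_{j}\{Eg(W_j)-g(W_j)\}\le4R\sqrt{V/m}.
$$

*Proof.* By symmetrization and the sub-Gaussian maximal inequality, the left side has expectation at most $2R\sqrt{2V/m}$. Changing one $W_j$ changes it by at most $R/m$. By McDiarmid's inequality, it exceeds its expectation by $R\sqrt{V/m}$ with probability at most $e^{-2V}$. $\square$

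The next lemma produces slightly biased labels by choosing between two unbiased copies.

**Lemma A.4.** *Let $U^+,U^-$ be independent vectors of $g$ i.i.d. Bernoulli$(\gamma)$ variables. Let*
$$
\mathcal L(y)=\prod_{i\le g}\{1+e_i(y_i-\gamma)\},\qquad |e_i|\le\delta\le1 .
$$
*Assume that $g=1$ or $g\delta^2\le1/(100\ell)$. Let $\theta$ be $\mathcal L(U^+)-\mathcal L(U^-)$ clipped to $[-1,1]$. Select $U^+$ with probability $(1+\theta)/2$ and $U^-$ otherwise. Then the law of the selected vector is within total variation distance $n^{-9}$ of the law having density $\mathcal L$ with respect to that of $U^+$.*

*Proof.* By antisymmetry of $\theta$, the selected vector has density $1+E\,\theta(y,U^-)$ at $y$. Without clipping, this equals $1+\mathcal L(y)-E\mathcal L(U^-)=\mathcal L(y)$. Put $\Delta=\mathcal L(U^+)-\mathcal L(U^-)$. The total variation distance is therefore at most $\frac12E\{|\Delta|\mathbf 1(|\Delta|>1)\}$. This vanishes if $g=1$.

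Otherwise, put $v=g\delta^2\le1/(100\ell)$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,
$$
\Big|\log\mathcal L(y)-\sum_ie_i(y_i-\gamma)\Big|\le v\le0.01 .
$$
If $|\sum_ie_i(U_i^\pm-\gamma)|\le0.3$ for both copies, then $|\Delta|\le e^{0.31}-e^{-0.31}<1$. Hoeffding's inequality thus gives $P(|\Delta|>1)\le4e^{-0.18/v}\le4n^{-18}$. Also $E\Delta^2\le2(e^{v/4}-1)\le1$. The Cauchy–Schwarz inequality completes the proof. $\square$

**Lemma A.5.**

*(i) Let $Z_1,\dots,Z_n$ be independent, and let $A_1,\dots,A_m$ be disjoint with $P(Z_i\in A_j)\le\eta$. With probability at least $1-n^{-3}$, every $A_j$ contains at most $\lceil e^2n\eta+4\ell\rceil$ of the points.*

*(ii) The probability $\varsigma=P\{\mathrm{Bin}(n,\gamma)=n_1\}$ is at least $1/(n+1)$. If $Y'$ is uniform on $\mathcal Y$ and $a\in\mathbb R^n$, then*
$$
P\Big\{\Big|\sum_ia_i(Y_i'-\gamma)\Big|>\|a\|_2\sqrt{2\ell}\Big\}\le4n^{-3}.
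$$

*Proof.* (i) Let $u=\lceil e^2n\eta+4\ell\rceil$, and let $\mu_j\le n\eta$ be the expected count in $A_j$. The count exceeds $u$ with probability at most $\mu_j^{u+1}/(u+1)!\le\mu_j(e\mu_j/u)^u\le\mu_jn^{-4}$. Now use $\sum_j\mu_j\le n$.

(ii) The value $n_1$ is the mode of the binomial distribution, so $\varsigma\ge1/(n+1)$. For i.i.d. Bernoulli labels, Hoeffding's inequality bounds the displayed probability by $2n^{-4}$. Conditioning on $\mathcal Y$ multiplies this bound by at most $n+1$. $\square$

**Lemma A.6.** *If $\|f\|_{C^s}\le L$ and $a=\|f\|_\infty>0$, then for all $x,y\in[0,1]^p$,*
$$
|f(x)-f(y)|\le Ca\big(\|x-y\|/a^{1/s}\big)^{\min(s,1)} .
$$

*Proof.* For $s\le1$ this is the Hölder condition. For $s>1$, take a subcube of side $u=(a/L)^{1/s}\le1$ containing $x$. On it, the Taylor polynomial of $f$ at $x$ is bounded by $a+CLu^s\le Ca$. Equivalence of norms on polynomials of fixed degree gives $\|\nabla f(x)\|\le Ca/u\le Ca^{1-1/s}$. $\square$

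### A.2. Proof of Theorem 3.2

The proof has four steps. The first makes the labels independent, and the second constructs the cube. The third counts the sets that the test can form on the cube. The fourth shows that the alternatives cannot avoid these sets.

**Step 1.** Put $\psi_0=0$. For $0\le j\le m$, let $\mathbb P_j$ be the law under which the pairs $(Z_i,Y_i)$ are i.i.d., $Y_i$ is Bernoulli$(\gamma)$, and $Z_i$ is drawn from $P_1$ or $P_2$ in (3) according as $Y_i=1$ or $0$. Conditioning on $Y\in\mathcal Y$ gives the original two-sample experiment. This event has probability $\varsigma$ for every $j$.

Under every $\mathbb P_j$, the vector $Z$ has law $\nu^{\otimes n}$. Given $Z=z$, the labels are independent, with likelihood ratio
$$
\prod_{i:\,z_i\in A_j}\{1+\psi_j(z_i)(y_i-\gamma)\}\tag{4}
$$
relative to i.i.d. Bernoulli$(\gamma)$ labels.

Let $I_j=\{i:z_i\in A_j\}$. By Lemma A.5(i), outside an event of probability $n^{-3}$,
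$$
|I_j|\,\delta^2\le e^2\lambda+4\lambda+1\le13\lambda\qquad\text{for all }j.\tag{5}
$$
Fix $\omega$ and a value $z$ satisfying (5). Write the acceptance region as a disjoint union
$$
\Gamma^*=\bigcup_{k\le M}(\mathcal Y\cap\Gamma_k),
$$
where each $\Gamma_k$ is simple and may be empty.

**Step 2.** Let $N$ be the smallest power of two that is at least $M(n+1)$. Put
$$
g=\max\Big\{1,\Big\lfloor\frac1{100\delta^2\ell}\Big\rfloor\Big\},\qquad t=\lceil2600\lambda\ell\rceil,\qquad d=\lceil2t\log N\rceil .
$$
Since $g\ge1/(200\delta^2\ell)$, (5) allows us to split each $I_j$ into $t$ groups of size at most $g$, some possibly empty.

Independently for each $j$, draw a uniformly random injection $\iota_j:[t]\to[d]$. Set $a(i)=\iota_j(u)$ if $i$ lies in the $u$-th group of $I_j$. Set $a(i)=1$ if $i$ lies in no $I_j$. Draw two further independent vectors $Y^+,Y^-$ of $n$ i.i.d. Bernoulli$(\gamma)$ labels. For $\sigma\in\{-1,1\}^d$, define
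$$
Y_i(\sigma)=\frac{Y_i^++Y_i^-}2+\sigma_{a(i)}\frac{Y_i^+-Y_i^-}2 .\tag{6}
$$
Thus $\sigma_{a(i)}$ chooses the copy from which label $i$ is taken.

Define $\theta_j\in[-1,1]^d$ as follows. Its coordinate $\iota_j(u)$ is the variable $\theta$ of Lemma A.4, computed from $Y^+$ and $Y^-$ on the $u$-th group of $I_j$ with $e_i=\psi_j(z_i)$. Coordinates belonging to empty groups, and all remaining coordinates, are zero. Let $\pi_j$ be the product measure on $\{-1,1\}^d$ with mean vector $\theta_j$, and let $\pi$ be the uniform measure.

Put $B^*=\{\sigma:Y(\sigma)\in\Gamma^*\}$. We claim that
$$
E\,\pi(B^*)=\mathbb P_0(\Gamma^*\mid z),\qquad \big|E\,\pi_j(B^*)-\mathbb P_j(\Gamma^*\mid z)\big|\le n^{-8}.\tag{7}
$$
The first identity holds because $Y(\sigma)$ has i.i.d. Bernoulli$(\gamma)$ entries for every fixed $\sigma$.

For the second, condition on the injections and draw $\sigma$ from $\pi_j$. This draw uses $Y^\pm$ only on $I_j$. The entries of $Y(\sigma)$ outside $I_j$ are therefore i.i.d. Bernoulli$(\gamma)$ and independent of those inside. Different groups of $I_j$ use different coordinates of $\sigma$, so they are independent. Lemma A.4 applies to each of the at most $n$ nonempty groups. Comparison with (4) proves (7).

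The vectors $\theta_1,\dots,\theta_m$ are independent, because they use different injections and disjoint sets of labels. Given $\iota_j$, the coordinates of $\theta_j$ are independent and symmetric. For a fixed set $B\subset\{-1,1\}^d$,
$$
\pi_j(B)=\sum_I\hat B(I)\prod_{a\in I}\theta_{j,a}.
$$
The monomials in this sum are thus orthogonal. The monomial indexed by $I$ is bounded by one, and it vanishes unless $I$ lies in the range of $\iota_j$. That event has probability at most $(t/d)^{|I|}$. By Lemma A.2,
$$
E\,\pi_j(B)=\pi(B),\qquad E\,\pi_j(B)^2\le\pi(B)^{2/(1+t/d)} .\tag{8}
$$

**Step 3.** Let $B_k=\{\sigma:Y(\sigma)\in\mathcal Y\cap\Gamma_k\}$. These sets partition $B^*$.

By (6), each of the $H$ statistics defining $\Gamma_k$ becomes a polynomial of degree at most $r$ in $\sigma$. So does $\sum_iY_i(\sigma)-n_1$, whose vanishing defines $\mathcal Y$. Together these polynomials have at most
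$$
D=(H+1)(d+1)^r
$$
coefficients.

Let $\mathcal B$ be the family of all subsets of the cube obtained by letting $k$ and these coefficients vary, while keeping the polynomials $q_l$ and the sign rule of each $\Gamma_k$ fixed. Extend each sign rule arbitrarily to sign vectors on which it was not defined. Given $(z,\omega)$, the family $\mathcal B$ is nonrandom, and it always contains $B_1,\dots,B_M$.

For fixed $k$ and $\sigma$, membership is determined by the signs of $\Lambda+1$ polynomials of degree at most $\Lambda$ in the coefficients. By Lemma A.1, on any $u$ points of the cube the family $\mathcal B$ has at most
$$
M\{22\Lambda(\Lambda+1)u\}^D\tag{9}
$$
distinct traces.

**Step 4.** Conditionally on everything constructed so far, and independently for each $j$, draw a sample $W_j$ of $N$ independent points from $\pi_j$. Let $\hat\pi_j$ be its empirical measure. Since the $\theta_j$ are independent, $W_1,\dots,W_m$ are independent unconditionally.

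For $B\in\mathcal B$, let $w(B)$ be the smallest integer power of two that is at least $\max\{\pi(B),1/N\}$. Then
$$
1/N\le w(B)\le1,\qquad w(B)\le2\pi(B)+1/N .
$$
Write $w=w(B)$. Using (8), the inequality $2/(1+x)\ge2-2x$, and $2(t/d)\log N\le1$, we obtain
$$
E\,\hat\pi_j(B)^2\le E\,\pi_j(B)^2+\frac{\pi(B)}N\le w^{2-2t/d}+w^2\le(e+1)w^2\le4w^2 .
$$
For $R>0$, define $g_B(W_j)=\min\{\hat\pi_j(B)/w(B),R\}$. Since $(x-R)_+\le x^2/(4R)$,
$$
E\,g_B(W_j)\ge\frac{\pi(B)}{w(B)}-\frac1R .\tag{10}
$$

The vector $(g_B(W_j))_{j\le m}$ is determined by $w(B)$ and by the trace of $B$ on $mN$ points. There are at most $1+\log_2N$ values of $w(B)$. By (9) and $N\le(nM)^2$, there are at most $e^V$ such vectors, where
$$
V=C_0D\log(mnM\Lambda)
$$
and $C_0\ge2$ is an absolute constant.

Take $R=(m/V)^{1/4}$ and $\epsilon=5(V/m)^{1/4}$. Lemma A.3 and (10) show that, with probability at least $1-n^{-4}$, simultaneously for all $B\in\mathcal B$,
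$$
\pi(B)-\frac1m\sum_j\hat\pi_j(B)\le\epsilon\,w(B)\le\epsilon\{2\pi(B)+1/N\}.
$$
Because the bound is uniform, it applies to the random sets $B_1,\dots,B_M$. Summing over them gives
$$
\pi(B^*)-\frac1m\sum_j\hat\pi_j(B^*)\le\epsilon\{2\pi(B^*)+M/N\}.
$$
On the exceptional event, the left side is at most one.

We now take expectations. The set $B^*$ is determined before the $W_j$ are drawn, so $E\hat\pi_j(B^*)=E\pi_j(B^*)$. Moreover, $\mathbb P_0(\Gamma^*\mid z)\le\varsigma$ and $M/N\le1/(n+1)\le\varsigma$. By (7),
$$
\mathbb P_0(\Gamma^*\mid z)-\frac1m\sum_j\mathbb P_j(\Gamma^*\mid z)\le3\epsilon\varsigma+2n^{-4}.
$$
Integrate over $(Z,\omega)$, whose law does not depend on $j$. Add $n^{-3}$ for the failure of (5), and divide by $\varsigma$. This yields
$$
\frac1m\sum_jE_j\varphi-E_0\varphi\le3\epsilon+(n+1)(n^{-3}+2n^{-4})\le15(V/m)^{1/4}+\frac1n .
$$
Finally, $d+1\le C\lambda\ell\log(nM)$, so $V\le CH[C\lambda\ell\log(nM)]^r\log(mnM\Lambda)$. $\square$

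### A.3. Proof of Theorem 4.1 and of the Lower Bound in Theorem 3.3

The lower bound in Theorem 3.3 is the case $M=1$ of Theorem 4.1.

Fix a smooth function $\psi$ with compact support in $(0,1)^p$, with $\int\psi=0$ and $\|\psi\|_\infty=1$. For an integer $k\ge1$, divide $[0,1]^p$ into $m=k^p$ cubes $A_j$ with lower corners $x_j$. Put
$$
\psi_j(x)=\delta\,\psi\big(k(x-x_j)\big),\qquad\delta=c_0k^{-s},
$$
and let $\nu$ be uniform. For a small constant $c_0\le1/2$, the alternatives (3) satisfy (C2) and have $\|f_1-f_2\|_\infty=\delta$. We also require $c_0^2<p/(2s+p)$.

**Step 1.** We recall the standard bound for unrestricted tests. Take $k=\lceil(n/\ell)^{1/(2s+p)}\rceil$, and let $\mathcal L_j$ be the likelihood ratio of the $j$-th alternative. Disjointness of the supports gives $E_0\mathcal L_j\mathcal L_l=1$ for $j\ne l$. Also $E_0\mathcal L_j^2\le\exp(n\delta^2/m)\le n^{c_0^2}$. Hence
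$$
\mathrm{Var}_0\Big(\frac1m\sum_j\mathcal L_j\Big)\le\frac{n^{c_0^2}}m\to0 .
$$
The average power of any level-$\alpha$ test is therefore at most $\alpha+o(1)$. So every class of tests has separation radius at least $c\rho_n^*$.

**Step 2.** Now take
$$
k=\big\lceil C_1(n^rG\ell^{3r+1})^{\tau_r/s}\big\rceil
$$
for a large constant $C_1$. It suffices to show that the radius is at least $ck^{-s}$. If $k^{2s+p}>n$, then $k^{-s}\le\rho_n^*$, and Step 1 applies.

Otherwise $m\le n$, and with $\eta=1/m$ we have $\lambda\le\ell\,nk^{-2s-p}$. Both $\log(nM)$ and $\log(mnM\Lambda)$ are at most $C\ell(1+\log M/\ell)$. The expression in braces in Theorem 3.2 is thus at most
$$
C\,G\,\ell^{3r+1}n^rk^{-2rs-(r+1)p}\le C\,C_1^{-s/\tau_r}.
$$
For large $C_1$ and large $n$, every level-$\alpha$ test in the class has average power less than $1-\beta$. The radius is therefore at least $\delta=c_0k^{-s}$.

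The last assertion of Theorem 3.3 follows by solving $(n^rH\ell^{3r+1})^{-\tau_r}\le C\rho_n^*$ for $H$. $\square$

### A.4. Proof of the Upper Bound in Theorem 3.3

Put $\rho=C_3\max\{(n^rH/\ell^{r+1})^{-\tau_r},\rho_n^*\}$, where $C_3\ge1$ is a large constant. For large $n$ we have $\rho\le1$. Divide $[0,1]^p$ into $m=\lceil C_2\rho^{-1/s}\rceil^p$ equal cubes $A_j$.

Let $f=f_1-f_2$ satisfy $\|f\|_\infty\ge\rho$. By Lemma A.6, $C_2$ can be chosen so that $f$ has constant sign and $|f|\ge\rho/2$ on some cube $A_{j^*}$. The choice of $\rho$ gives
$$
\frac{n\rho^2}m\ge cC_3^2\,\ell,\qquad\frac Hm\Big(\frac{n\rho^2}m\Big)^r\ge cC_3^2\,\ell^{r+1}.\tag{11}
$$
In particular, $n/m\ge\ell$. The constants $c$ and $C$ in this proof do not depend on $C_3$.

**Step 1.** Define $D_j(y)=\sum_{i:Z_i\in A_j}(y_i-\gamma)$. Then
$$
ED_j(Y)=n\gamma(1-\gamma)\int_{A_j}f,\qquad \mathrm{Var}\,D_j(Y)\le Ln/m .
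$$
By Chebyshev's inequality and (11), with probability $1-o(1)$,
$$
|D_{j^*}(Y)|\ge cn\rho/m .\tag{12}
$$
Let $Y'$ be an independent uniform element of $\mathcal Y$. Both parts of Lemma A.5 and a union bound give, with probability $1-o(1)$,
$$
\max_jD_j(Y')^2\le Cn\ell/m .\tag{13}
$$

**Step 2.** We define at most $H$ statistics $S_k$. The test rejects when $\max_kS_k(Y)^2$ exceeds the $(1-\alpha)$-quantile of $\max_kS_k(Y')^2$ given $(Z,\omega)$. It has level $\alpha$ and belongs to $\mathcal T_{r,H}$.

Suppose a deterministic number bounds $\max_kS_k(Y')^2$ with probability $1-o(1)$. By Markov's inequality, it then bounds the critical value with probability $1-o(1)$.

If $H\ge m$, take $S_j=D_j$. By (11)–(13), the power tends to one when $C_3$ is large.

If $H<m$, split $[m]$ into $H$ blocks $J_k$ of size at most $2m/H$. With independent standard normal weights $\omega_j$, put
$$
S_k(y)=\sum_{j\in J_k}\omega_jD_j(y)^r .
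$$
Given $Z$ and $y$, this is normal with mean zero and variance $\sum_{j\in J_k}D_j(y)^{2r}$. By (13) and a Gaussian tail bound, with probability $1-o(1)$ the critical value is at most
$$
C\ell\,(m/H)\,(n\ell/m)^r .
$$
By (12), with probability at least $1-\beta/2-o(1)$ the block containing $j^*$ has
$$
S_k(Y)^2\ge(\beta/2)^2(cn\rho/m)^{2r}.
$$
By (11), the second bound exceeds the first when $C_3$ is large. This proves the upper bound.

For $r=2$, note that $D_j(Y)$ is $n\gamma(1-\gamma)$ times the difference of the two empirical probabilities of $A_j$. Thus $S_k$ is a multiple of the plug-in squared MMD for the kernel $\sum_{j\in J_k}\omega_j\mathbf 1_{A_j}(x)\mathbf 1_{A_j}(x')$. Separating positive and negative weights writes it as a difference of two statistics with positive semidefinite kernels. When $H\ge m$, each $D_j^2$ is already such a statistic. $\square$

### A.5. Proof of Theorem 3.4

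**Step 1.** Since $\sum_{j\ne i}a_{ij}=0$, we have $u_i=\sum_{j\ne i}a_{ij}(Y_j-\gamma)$. Under (C1), both $\kappa_1$ and $\kappa_2$ are of order $1/n$. By (2) and Lemma A.5(ii), a uniform relabeling gives $\max_iT_i^2\le C\ell$ with probability at least $1-4n^{-2}$, for every $Z$. Hence the critical value is at most $C\ell$ for large $n$.

**Step 2.** Condition on the labels, so that the observations are independent. Uniformly in $x\in[0,1]^p$,
$$
cb^p\le\int_{[0,1]^p}h(x,y)\,dy\le Cb^p .
$$
Apply Bernstein's inequality conditionally on $Z_i$, and take a union bound over $i$ and the two samples. With probability $1-o(1)$, for all $i$ and $k\in\{1,2\}$, the average of $h(Z_i,Z_j)$ over the observations $j\ne i$ in sample $k$ differs from $\int h(Z_i,y)f_k(y)\,dy$ by at most
$$
C\big(\sqrt{b^p\ell/n}+\ell/n\big)\le Cb^{p+s}.
$$
On the same event, $s_i^2\le(n-2)^{-1}\sum_{j\ne i}h(Z_i,Z_j)\le Cb^p$.

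**Step 3.** Let $f=f_1-f_2$, and let $x_0$ maximize $|f|$. Suppose that $a=|f(x_0)|\ge C_4b^s=C_4\rho_n^*$. Each observation lies within distance $b$ of $x_0$ with probability at least $cb^p$. If $H$ is a large multiple of $b^{-p}=H_n^*$, then with probability at least $1-\beta/2$ this happens for some $i\le H$.

For such an $i$, Lemma A.6 gives
$$
\Big|\int h(Z_i,y)f(y)\,dy\Big|\ge cab^p-Cab^p\big(b/a^{1/s}\big)^{\min(s,1)}\ge\frac c2\,ab^p
$$
when $C_4$ is large. By Step 2, the within-sample and between-sample averages at $Z_i$ then differ by at least $c'ab^p$. The square of this difference, divided by $\kappa_ks_i^2$ for the sample $k$ containing $Z_i$, is $T_i^2$. Therefore
$$
T_i^2\ge c\,na^2b^p\ge cC_4^2\,\ell .
$$
This exceeds the critical value when $C_4$ is large. $\square$

### A.6. Proof of Corollary 4.2

Given $(Z,\omega)$, a $Q$-query procedure has at most $M=n^{AQ}$ sequences of answers. The sets of labelings producing different sequences are disjoint. Each is described by $Q$ polynomials of degree at most $r$ and at most $2Q\le n^A$ comparisons with interval endpoints. The procedure thus belongs to $\mathcal T(r,Q,n^A,n^{AQ})$, and Theorem 4.1 applies with $G\le CQ^{r+2}$.

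For $r=2$, solving $(n^2Q^4\ell^7)^{-\tau_2}\le C\rho_n^*$ gives the stated bound on $Q$. The test of Section A.4 with $H=1$ uses one query with three intervals. It supplies the matching upper bound when $Q=n^{o(1)}$. $\square$

## B. Proof for the K-sample Problem

For the lower bounds, take $P_3=\dots=P_K=\nu$. Define $P_1$ and $P_2$ by (3) with $\gamma=n_1/(n_1+n_2)$. The values and positions of the observations in samples $3,\dots,K$ have the same law under all these hypotheses. They are also independent of the first two samples in their inherited order, so they can be included in $\omega$.

The test then becomes a two-sample test with the same $r,H,\Lambda,M$ and with total sample size $n_1+n_2\ge2\gamma_0n$. The argument of Section A.3 applies, and its alternatives satisfy (C2) for every pair.

For the upper bound, compare each sample with the union of the others. Use the test of Section A.4 with $\lfloor H/K\rfloor$ statistics and level $\alpha/K$, and reject if any comparison rejects. For sample $k$, the relevant difference is
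$$
f^{(k)}=f_k-\sum_{l\ne k}\frac{n_l}{n-n_k}f_l .
$$
It satisfies $\|f^{(k)}\|_{C^s}\le L$.

Let $\bar f=\sum_ln_lf_l/n$. Then $f_k-\bar f=(1-n_k/n)f^{(k)}$, so some $k$ has $\|f^{(k)}\|_\infty\ge\frac12\max_{l,l'}\|f_l-f_{l'}\|_\infty$. The power analysis in Section A.4 uses only independence of the observations, the upper bound on their densities, and the formula for $ED_j$. That formula holds here with $f=f^{(k)}$ and $\gamma=n_k/n$. This proves Theorem 5.1. $\square$
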